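# Goal-Oriented Joint Source-Channel Coding of a Gaussian Source: A Weak Classification Constraint Forces Infinitely Many Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**—A linear map is the optimal zero-delay code for one Gaussian sample on one use of a Gaussian channel. We determine what becomes of this optimum, among all measurable encoders, when the receiver must also recover a label slightly more reliably than the linear map allows. The label is the sign of the sample, or whether its magnitude exceeds a threshold of at least one standard deviation. At every signal-to-noise ratio, we find the leading term of the distortion penalty and the optimal encoder to first order. We then prove that, whenever the required improvement is positive and small enough, every optimal encoder has infinitely many discontinuities of unbounded size. They lie far in the tails, and we determine the logarithmic scale at which they begin.

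**Index Terms**—Joint source-channel coding, classification, anomaly detection, zero-delay mappings.

## I. Introduction

Zero-delay joint source-channel coding (JSCC) maps each source sample directly to a channel input. Its basic example is a Gaussian source on an additive white Gaussian noise (AWGN) channel, where scaling the sample is optimal [2] because source and channel are exactly matched [3].

Much less is known without such a match. Necessary conditions and descent algorithms were given in [4], and annealing methods for network settings in [5]. These methods do not certify global optimality, so they leave the shape of the best encoder open.

Goal-oriented communication raises this question even for the matched Gaussian pair. Enttsel et al. [1] added a constraint on the error of a classifier at the receiver, and formulated the distortion-classification-power (DCP) problem. They analyzed piecewise linear encoders for a sign label and for anomaly detection. Their unrestricted numerical optimization returned a single step added to a nonlinear curve.

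This work studies the unrestricted problem for both labels, at every signal-to-noise ratio (SNR), when the classification constraint is active but weak. On typical amplitudes the picture of [1] is correct, and we compute the curve to first order. Globally it is not. The small correction caused by the label is amplified along the tails until the encoder breaks, and the breaks then recur at every larger scale. In this regime, no encoder with finitely many discontinuities is optimal.

Discrete structure is known to emerge in amplitude-constrained capacity [6] and in rate-distortion theory [7], both convex problems. For Witsenhausen's nonconvex problem, Wu and Verdú showed that optimal controllers are strictly increasing with an analytic left inverse [8]. We know of no earlier proof that an optimal zero-delay Gaussian encoder has infinitely many jumps.

We borrow four ideas: Hermite expansions around a Gaussian optimum [9], signaling rare events at large amplitude [10], functional-differential equations with a rescaled argument [11], and Cauchy estimates on shrinking domains [12]. The proofs are given in Appendices A and B.

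## II. Problem setup

Let $X,Z$ be independent standard normal variables, and let $W=g(X)+Z$. Other variances reduce to this case by scaling. The label $C=\mathrm{cl}(X)$ is one of

$$
\mathrm{cl}(x)=\mathbf 1\{x>0\}\quad\text{(binary classification)},\qquad 
\mathrm{cl}(x)=\mathbf 1\{|x|>T\},\ T\ge1\quad\text{(anomaly detection)}.
$$

Over all measurable encoders $g$, decoders $h$ and classifiers $\gamma$, the problem of [1] is

$$
D^\star=\min \mathbb E\,(X-h(W))^2\quad\text{s.t.}\quad \Pr\{\gamma(W)\ne C\}\le P_e,\quad \mathbb E\,g(X)^2\le \mathrm{SNR}. \tag{DCP}
$$

Distortion is averaged over all samples, anomalous ones included. Without loss of generality, $h$ is the conditional mean and $\gamma$ is the Bayes classifier.

Let $P_{\rm lin}$ be the Bayes risk of $g(x)=\sqrt{\mathrm{SNR}}\,x$. This encoder solves (DCP) when $P_e\ge P_{\rm lin}$. We study

$$
P_e=P_{\rm lin}-\Delta,\qquad \Delta>0\ \text{small}.
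$$

We say that $g$ has a *jump of size at least $d$* at $x$ if $\operatorname{ess\,sup}g-\operatorname{ess\,inf}g\ge d$ on every neighborhood of $x$. Such a jump cannot be removed by changing $g$ on a null set.

The SNR and the label are fixed throughout. The letters $c,K$ denote positive constants that depend on them and may change from line to line. Unless stated otherwise, asymptotic notation refers to $\Delta\to0$, uniformly over solutions of (DCP). We write $\phi_\kappa$ for the $\mathcal N(0,\kappa)$ density, $\phi=\phi_1$, and $Q$ for the normal tail function.

## III. Trade-off near the linear encoder

### A. Preliminaries

For $\kappa\in(0,1)$, put $\rho=\sqrt{1-\kappa}$. The *$\kappa$-normalization* multiplies the channel input and output by $\sqrt\kappa$. Thus $\tilde g=\sqrt\kappa\,g$, $\tilde W=\tilde g(X)+\sqrt\kappa Z$ and $\tilde h(\tilde W)=h(W)$. Define

$$
G(x)=\tilde g(x)-\rho x,\qquad A(w)=\tilde h(w)-\rho w .
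$$

For $\kappa_0=1/(1+\mathrm{SNR})$, the linear system has $G=A=0$.

The first-order response of either mapping to a change in the other is the operator

$$
\mathcal Lf(x)=\frac1\kappa\int (v-\rho x)(x-\rho v)f(v)\,\phi_\kappa(v-\rho x)\,dv. \tag{1}
$$

Gaussian integration by parts shows that the orthonormal Hermite polynomials $H_k$ satisfy

$$
\mathcal LH_k=m_kH_k,\qquad m_k=\rho^{k-1}(\kappa k-\rho^2).
$$

We have $|m_k|<1$, since the AM–GM inequality gives $\kappa k\rho^{k-1}\le\kappa\sum_{i<k}\rho^{2i}<1$. Also, $m_k\to0$.

When $G=0$, the Bayes classifier is $\mathbf 1\{w>0\}$ for the first label and $\mathbf 1\{|w|>\psi\}$, for some $\psi$, for the second. The derivative of its conditional risk with respect to the input $\tilde g(x)$ is $-2F(x)$, where, respectively,

$$
F(x)=\tfrac12\operatorname{sign}(x)\,\phi_\kappa(\rho x),\qquad
F(x)=\big(\mathrm{cl}(x)-\tfrac12\big)\big[\phi_\kappa(\rho x-\psi)-\phi_\kappa(\rho x+\psi)\big].
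$$

Finally, define the odd functions

$$
G_1=(1-\mathcal L^2)^{-1}F,\qquad A_1=\mathcal LG_1 .
$$

### B. Main results

**Lemma 1 (Optimality conditions).** *For small $\Delta$, (DCP) has a solution. Take any solution. After possibly reversing the sign of the channel and changing $g$ on a null set, there are $\kappa\in(0,1)$ and $\eta\ge0$ such that, for every $x$, $\tilde g(x)$ minimizes*

$$
J(x,y)=\mathbb E\big(x-\tilde h(y+\sqrt\kappa Z)\big)^2+\kappa y^2+\eta\,\mathcal R(x,y).
$$

*Here $\mathcal R(x,y)$ is the probability of misclassifying $x$ when the normalized input is $y$. The power constraint is active, and so is the classification constraint if $\eta>0$. Moreover, $|\tilde g(x)|+|\tilde h(x)|\le K(1+|x|)$. As $\Delta\to0$, we have $\kappa\to\kappa_0$, $\eta\to0$, and $G\to0$ locally uniformly.*

From now on, solutions are represented as in Lemma 1.

**Lemma 2 (First-order response).** *For small $\Delta$, we have $\eta>0$ and $|G(x)-\eta G_1(x)|\le K\eta^2e^{3|x|}$ for all $x$.*

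**Theorem 1 (Local DCP solution).** *Evaluate $m_k$ and $f_k=\mathbb E[F(X)H_k(X)]$ at $\kappa=\kappa_0$, and set*

$$
G_\perp=\sum_{k\ge2}\frac{f_k}{1-m_k^2}H_k,\qquad \chi=\sum_{k\ge2}\frac{f_k^2}{1-m_k^2}>0 .
$$

*As $\Delta\to0$,*

$$
D^\star=\frac1{1+\mathrm{SNR}}+\frac{\Delta^2}{4\chi}+o(\Delta^2).
$$

*Up to sign and null sets, every optimal encoder satisfies*

$$
g(x)=\sqrt{\mathrm{SNR}}\,x+\frac{\sqrt{1+\mathrm{SNR}}}{2\chi}\,\Delta\,G_\perp(x)+O(\Delta^2e^{3|x|}).
$$

The difference $G_\perp-F$ is an entire function. To first order, therefore, the encoder jumps only at the class boundaries.

## IV. Discontinuities of the optimal encoder

### A. Preliminaries

Define the cost and the mean reconstruction of a sample by

$$
U(x)=\min_yJ(x,y),\qquad \bar x(x)=\mathbb E[h(W)\mid X=x].
$$

We call $x$ an *$\varepsilon$-flag* if $|\bar x(x)-x|<\varepsilon|x|$. The linear system has $\bar x(x)=\rho^2x$, so it has no flags when $\varepsilon<\kappa$.

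The argument rests on a tie. In the linear system a large sample costs $U(x)\approx\kappa x^2$. Outputs beyond $w=x$ are as rare as samples beyond $x$. The encoder could thus send the samples near $x$ just past $w=x$, where the decoder would recognize them. This also costs about $\kappa x^2$. The label breaks the tie, because the response $G_1+A_1$ takes negative values that grow faster than any polynomial. That growth is measured by

$$
R=\rho^{-n},\qquad E_n=(4\kappa/\pi)^n\,n!\,.
$$

### B. Main results

The first lemma expresses the option just described.

**Lemma 3 (Relocation).** *Let $\Delta$ be small and $|x|\ge K$. If $\Pr\{|\tilde W-w|\le\log|x|\}\le|x|^{-3}e^{-x^2/2}$, then $U(x)\le\kappa w^2+K|x|$.*

**Lemma 4 (Growth of the response).** *The following hold uniformly for $\kappa$ near $\kappa_0$.*

*(i) For each $\sigma>0$ there are $\theta,K>0$ such that $G_1,A_1$ extend holomorphically to $\{|z|>K,\ |\arg z|<\theta\}$. On this set, for every $n\ge1$, $|G_1(z)|+|A_1(z)|\le KR^{1+\sigma}E_n$ when $|z|\le R$.*

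*(ii) As $n\to\infty$, $\ \inf_{0\le x\le\rho R/2}(G_1+A_1)(x)\le-R^{1-o(1)}E_n$.*

**Lemma 5 (First flag).** *Fix a small $\varepsilon>0$, and let $n$ be the least positive integer with $\eta E_n\ge\rho^{n/2}$. For small $\Delta$, $g$ is real-analytic on $|x|<R^{1-o(1)}$ away from the class boundaries. Moreover, there is an $\varepsilon$-flag with $R^{1-o(1)}\le|x|\le R$.*

Call $t>0$ *$\varepsilon$-marked* if $\bar x(t)\ge(1-\varepsilon)t$ or $\bar x(t)\le\varepsilon t$. Every positive flag is marked.

**Lemma 6 (Propagation).** *There are $\varepsilon,c,K>0$ such that, for small $\Delta$ and every $\varepsilon$-marked $t\ge K$:*

*(i) the interval $[(1+c)t,Kt]$ contains another $\varepsilon$-marked point;*

*(ii) $g$ has a jump of size at least $ct$ at some $x$ with $ct\le|x|\le Kt$.*

These lemmas give the main theorem.

**Theorem 2 (Infinitely many jumps).** *Fix any $\mathrm{SNR}>0$ and either label of Section II. There are $\Delta_0,c,K>0$ with the following property. For $0<\Delta<\Delta_0$ and every optimal encoder $g$, there are amplitudes $t_0\le t_1$ such that:*

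*(i) up to a null set, $g$ is real-analytic on $|x|<t_0$ away from the class boundaries;*

*(ii) for every $t\ge t_1$, $g$ has a jump of size at least $ct$ at some $x$ with $t\le|x|\le Kt$.*

*As $\Delta\to0$, both amplitudes satisfy*

$$
\log t_i=\Big(\tfrac12+o(1)\Big)\log\Big(1+\frac1{\mathrm{SNR}}\Big)\frac{\log(1/\Delta)}{\log\log(1/\Delta)} .
$$

At $\Delta=0$ the optimal encoder has no jumps, and for every small $\Delta>0$ it has infinitely many. In that range, no encoder made of finitely many continuous pieces is exactly optimal. This includes a continuous neural network added to a step at each class boundary.

## V. Numerical Results

We evaluate the series of Theorem 1 for the sign label at $\mathrm{SNR}=1$, where $P_{\rm lin}=1/4$. The rapidly convergent form

$$
\chi=\mathbb EF(X)^2-f_1^2+\sum_{k\ge3}\frac{f_k^2m_k^2}{1-m_k^2}
$$

gives $\chi\approx0.0385$, so $D^\star\approx\frac12+6.49\,\Delta^2$.

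For the encoder $\alpha x+\beta\operatorname{sign}(x)$ of [1], the same expansion replaces $\chi$ by

$$
\Big(\sum_{k\ge3}f_ks_k\Big)^2\Big/\sum_{k\ge3}(1-m_k^2)s_k^2,
$$

where $s_k$ are the Hermite coefficients of the sign. Its distortion is approximately $\frac12+6.63\,\Delta^2$. At this SNR, its leading penalty is about 2% above the optimum.

The jumps in Theorem 2 concern samples whose probability is smaller than any power of $\Delta$. They do not affect these coefficients, and sample-based optimization should not be expected to reveal them.

## VI. Conclusion

For a weak classification or anomaly constraint, we determined the local DCP trade-off over all measurable encoders at every SNR. The optimal encoder stays analytic within each class up to a large amplitude, and then jumps at every scale. The linear Gaussian code is thus stable in performance but not in shape. Our proof needs $\Delta$ to be small. Whether the jumps persist over the whole interior of the Pareto range remains open.

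## Appendix A

### Proof of Lemma 1

*Feasibility.* The function $F$ is bounded and nonzero, so it is not a multiple of $x$. Hence there are bounded intervals $I_1,I_2$ for which the vectors $(\mathbb E[X;X\in I_i],\mathbb E[F(X);X\in I_i])$ are independent. Add constants to the linear encoder on these intervals, keeping the receiver fixed. The map from the two constants to power and risk has an invertible Jacobian. Thus (DCP) is feasible for small $\Delta$, and $\limsup_{\Delta\to0} D^\star\le\kappa_0$.

*Existence.* Allow randomized inputs $Y$. The laws of $(X,Y)$ with $\mathbb EY^2\le\mathrm{SNR}$ form a weakly compact set. Along a convergent sequence, the functions $\mathbb E[f(X)\phi(w-Y)]$, for $f=1,x,x^2,\mathrm{cl}$, converge in $L^1$ and locally uniformly with their derivatives. The Bayes risk therefore converges. So does the minimum distortion

$$
1-\int \frac{\mathbb E[X\phi(w-Y)]^2}{\mathbb E\,\phi(w-Y)}\,dw,
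$$

whose integrand is dominated by $\mathbb E[X^2\phi(w-Y)]$. Hence a randomized optimum exists.

Over an atomless space, the integral of a measurable correspondence with values in a nonnegative orthant is convex and equals the integral of its convex hull [13]. Apply this to the three conditional costs with the receiver fixed. It gives a deterministic encoder with the same performance.

*The limit.* Any weak limit of solutions as $\Delta\to0$ has distortion at most $\kappa_0$. Equality then holds throughout

$$
\tfrac12\log(1+\mathrm{SNR})\ge I(Y;W)\ge I(X;W)\ge\tfrac12\log(1/\kappa_0).
$$

So $W\sim\mathcal N(0,1+\mathrm{SNR})$, and $X-h(W)\sim\mathcal N(0,\kappa_0)$ is independent of $W$.

The function $\log p(w\mid x)+w^2/2$ is convex in $w$, being a log-Laplace transform. Its only term involving both variables is $xh(w)/\kappa_0$. Letting $x\to\pm\infty$ shows that $h$ is affine. Then $(X,W)$ is Gaussian with $\operatorname{Var}(W\mid X)=1$, which forces $Y=\pm\sqrt{\mathrm{SNR}}\,X$. After a sign reversal, $g$ therefore converges in probability to the linear encoder, and the receivers converge as well.

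*Multipliers.* Fix the receiver of a solution. The achievable triples of distortion, power and risk form a convex set. It misses the open orthant below $(D^\star,\mathrm{SNR},P_e)$. Separation gives nonnegative multipliers $(\lambda_0,\lambda,\eta)$, of sum one, with complementary slackness. The encoder minimizes the resulting Lagrangian for almost every $x$.

Any limit of these multipliers satisfies the stationarity equation of the linear encoder,

$$
(\lambda-\lambda_0\kappa_0^2)\sqrt{\mathrm{SNR}}\,x=\eta\sqrt{\kappa_0}\,F(x).
$$

This forces $\eta=0$ and $\lambda=\lambda_0\kappa_0^2$. For small $\Delta$ we may thus normalize $\lambda_0=1$ and set $\kappa=\sqrt\lambda$. The Lagrangian becomes $J$, with $\kappa\to\kappa_0$ and $\eta\to0$.

*Bounds.* The power constraint gives $p_W(w)\ge ce^{-Kw^2}$. By Jensen's inequality,

$$
e^{h(w)^2/4}\le\mathbb E[e^{X^2/4}\mid W=w]\le K/p_W(w),
$$

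so $|h(w)|\le K(1+|w|)$. Choose $g$ to be a minimizer at every $x$. Then $\kappa\tilde g(x)^2\le J(x,0)\le K(1+x^2)$. Finally, $J$ converges locally uniformly to a function with the unique minimizer $y=\rho x$. Hence $G\to0$ locally uniformly. ∎

In the remaining proofs we use the $\kappa$-normalization and drop the tildes. Put $\rho_1=(1+\rho)/2$. Expanding the square gives

$$
J(x,y)=(y-\rho x)^2+\kappa x^2+\kappa\rho^2-2B(x,y)+\eta\mathcal R(x,y), \tag{2}
$$

where

$$
B(x,y)=\int\Big[(x-\rho w)A(w)-\tfrac12A(w)^2\Big]\phi_\kappa(w-y)\,dw .
$$

In particular, $y=g(x)$ solves

$$
y-\rho x=\partial_yB(x,y)-\tfrac12\eta\,\partial_y\mathcal R(x,y). \tag{3}
$$

**Lemma 7 (Confinement).** *There is $c_*>0$ such that the following holds for large $s$. If $|G|\le1$ on $(-s,s)$ and $|A|\le1$ on $[-\rho_1s,\rho_1s]$, then $|g(x)|\le(1-c_*)s$ for $|x|\le s+1$.*

*Proof.* For $|w|\le s$, samples within distance one of $\rho w$ give $p_W(w)\ge e^{-w^2/2-Ks}$. To the integral $\int|x|\,p(x,w)\,dx$, samples with $\rho_1s\le|x|<s$ contribute at most $e^{-w^2/2+Ks-cs^2}$. Those with $|x|\ge s$ contribute at most $Ke^{-s^2/2}$. Hence, for a constant $K_0$,

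$$
|h(w)|\le\rho_1s+1\qquad\text{when }|w|\le s-K_0 .
$$

By (2), $U(x)\le J(x,\rho x)\le\kappa x^2+Ks$. So $|g(x)|\le s+K$, and $\Pr\{|W|\le s-K_0\mid X=x\}\ge c$. Consequently,

$$
\kappa g(x)^2+c\,(|x|-\rho_1s-1)_+^2\le\kappa x^2+Ks,
$$

which proves the claim. ∎

### Proof of Lemma 2

Set

$$
M=\eta+\sup_x\min(|G(x)|,1)e^{-|x|},\qquad q=\log(1/M),\qquad G^\circ=G\,\mathbf 1\{|x|<q\}.
$$

Lemma 1 gives $M\to0$, and $M>0$ because the linear encoder is infeasible. Note that $|G^\circ(x)|\le Me^{|x|}$. Fix $0<c_0<\frac12\min(c_*,1-\rho_1)$.

*Decoder.* The posterior of $X$ is $\mathcal N(\rho w,\kappa)$ reweighted by

$$
\exp\big\{[(w-\rho x)G(x)-G(x)^2/2]/\kappa\big\}.
$$

Let $|w|\le(1-c_0)q$. Samples with $|x|\ge(1-c_0/2)q$ contribute $O(e^{-cq^2})$ relative to $\phi(w)$, wherever they are mapped. For the other samples the exponent is $o(1)$. Taylor expansion gives

$$
A(w)=\mathcal LG^\circ(w)+O(M^2e^{2\rho_1|w|})=O(Me^{\rho_1|w|}). \tag{4}
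$$

The same expansion applies to the class posterior. For the linear system, that posterior crosses $1/2$ with nonzero slope. So on this range, $\gamma$ agrees with the classifier of the linear system except within $O(M)$ of its thresholds.

*Encoder.* Lemma 7 gives $|g(x)|\le(1-2c_0)q$ for $|x|\le q+1$. For such $x$ and $|y|\le(1-2c_0)q$, differentiate the Gaussian kernel in $B$. By (4), $B$ and its first two $y$-derivatives are

$$
O\big(M(1+|x|+|y|)e^{\rho_1|y|}\big)=o(1).
$$

So $\partial_y^2J=2+o(1)$ there, and $g$ is real-analytic on $|x|<q$ away from the class boundaries. Expanding (3) at $y=\rho x$ yields

$$
G=\mathcal L^2G^\circ+\eta F+O(M^2e^{2\rho_1|x|}),\qquad|x|\le q+1. \tag{5}
$$

*Inversion.* For $j=1,2$, let $\|f\|_j=\sup|f(x)|e^{-j|x|}$. By (1), $\mathcal Lf$ and its derivative are bounded by $K\|f\|_je^{j\rho_1|x|}$. Thus $\mathcal L$ is compact for both norms. Both spaces embed in Gaussian $L^2$, where $1-\mathcal L^2$ is injective. The Fredholm alternative gives a bounded inverse, depending smoothly on $\kappa$.

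Let $e=G^\circ-\mathcal L^2G^\circ-\eta F$. For $|x|<q$ we use (5), and for $|x|\ge q$ we use $|e|\le KMe^{\rho_1|x|}$. These give $\|e\|_1=o(M)$ and $\|e\|_2=O(M^2)$. Therefore $\|G^\circ\|_1\le K\eta+o(M)$.

In the supremum defining $M$, the range $q\le|x|\le q+1$ contributes $o(M)$ by (5). The range $|x|>q+1$ contributes less than $M/2$. Hence $M\le K\eta$. It follows that $\eta>0$ and $\|G^\circ-\eta G_1\|_2\le K\eta^2$. For $|x|\ge q$, the stated bound follows from $|G|\le K(1+|x|)$. ∎

### Proof of Theorem 1

The power equality and Lemma 2 give $\kappa=\kappa_0+O(\eta)$. Pass to the $\kappa_0$-normalization. The power equality then reads $2\rho\,\mathbb E[XG(X)]+\mathbb EG(X)^2=0$, so the coefficient of $H_1$ in $G$ is $O(\eta^2)$. Therefore

$$
G=\eta G_\perp+O(\eta^2e^{3|x|}).
$$

The decoder expansion (4) did not use optimality of $g$, so it also holds in this normalization.

Moving the Bayes thresholds by $O(\eta)$ changes the risk by $O(\eta^2)$. Since the risk constraint is active,

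$$
\Delta=2\,\mathbb E[F(X)G(X)]+O(\eta^2)=2\eta\chi+O(\eta^2). \tag{6}
$$

This gives the expansion of $g$.

Next, average (2) without its risk term. Using $\mathbb Eg(X)^2=\rho^2$ and $A(W)=\mathbb E[X-\rho W\mid W]$, we obtain the exact identity

$$
D^\star=\kappa_0+\mathbb EG(X)^2-\mathbb EA(W)^2 .
$$

The outputs are uniformly sub-Gaussian by Lemma 1. Hence (4) gives $\mathbb EA(W)^2=\eta^2\,\mathbb E(\mathcal LG_\perp)(X)^2+o(\eta^2)$. So $D^\star=\kappa_0+\eta^2\chi+o(\eta^2)$, and (6) completes the proof. ∎

## Appendix B

### Proof of Lemma 3

Let $t=|x|$. We may assume $|w|\le Kt$, since $U(x)\le Kt^2$. The hypothesis and $p_W(w)\ge ce^{-Kw^2}$ imply $|w|\ge ct$.

Let $I$ be the unit interval adjacent to $x$ on the side away from zero. Its probability is $\mu\ge ce^{-t^2/2}/t$. Map $I$ to the input $w$. Let the decoder output $x$ whenever $|W-w|\le\log t$, and keep the classifier unchanged.

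Samples outside $I$ increase the Lagrangian by at most

$$
9t^2\Pr\{|W-w|\le\log t\}+\mathbb E[(X-x)^2;|X|>2t]\le K\mu,
$$

where the probability refers to the original encoder. Each sample in $I$ now costs at most $\kappa w^2+K$. Previously it cost at least $U(x)-Kt$.

Power and risk have changed by $O(t^2\mu)$. Restore both exactly by adding constants of size $O(t^2\mu)$ on the intervals $I_1,I_2$ from the proof of Lemma 1. The inverse function theorem applies uniformly for small $\Delta$. Since $g$ minimizes $J$, this correction costs $O(t^4\mu^2)$ with the old decoder. The distant change of decoder adds $O(t^2\mu e^{-ct^2})$.

Power and risk are now unchanged, so optimality forbids a decrease of the Lagrangian. Thus $\mu\,(\kappa w^2-U(x)+Kt)\ge0$. ∎

### Proof of Lemma 4

Put $L=\log(1/\rho)$. The proof of Lemma 2 showed that $|G_1|+|A_1|\le Ke^{|x|}$ on $\mathbb R$.

*Part (i).* Let $\mathsf M_rf(z)=\mathbb Ef(rz+\sqrt{1-r^2}Z)$, continued analytically in $r$ and $z$. It multiplies $H_k$ by $r^k$, so

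$$
\mathcal L^jf=\rho^{-j}(\kappa r\partial_r-\rho^2)^j\,\mathsf M_rf\,\big|_{r=\rho^j}. \tag{7}
$$

The function $F$ is a finite sum of Gaussians restricted to intervals. Hence $\mathsf M_rF(z)$ is a finite sum of Gaussians in $rz$, multiplied by normal distribution functions of affine expressions in $rz$. The coefficients are analytic in $r^2$ and real at $r=0$. For any small $\delta>0$, $\mathsf M_rF(z)$ is therefore bounded when $|r|$ is small and $|\arg(rz)|\le\pi/4-\delta$.

For $|\arg z|\le\delta$, apply Cauchy's estimate to (7) in the variable $\log r$. This gives

$$
|\mathcal L^jF(z)|\le K\rho^{-j}\kappa^jj!\,(\pi/4-2\delta)^{-j}. \tag{8}
$$

The finitely many small $j$ are covered by the same explicit formulas on a thinner sector.

The functions $\mathsf M_rG_1$ and $\mathsf M_rA_1$ are bounded when $|r|\le1/2$ and $|rz|\le1$. For $|z|\le R$ and a suitable even $j_*=n+O(1)$, Cauchy's estimate with radius one gives the bound (8) for $\mathcal L^{j_*}G_1$ and $\mathcal L^{j_*}A_1$. Each of $G_1,A_1$ equals this remainder plus terms $\mathcal L^jF$ with $j<j_*$. Summing, with $\delta$ small, proves (i).

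*Part (ii), step 1: a functional equation.* Let $S=G_1+A_1$, so that $S-\mathcal LS=F$. The transform $\hat f(s)=\mathbb Ef(s+Z)$ sends $H_k$ to $s^k/\sqrt{k!}$. Therefore

$$
\hat S(s)-\kappa s\,\hat S'(\rho s)+\rho\,\hat S(\rho s)=\hat F(s). \tag{9}
$$

Write $f^\sharp(\nu)=\int_0^\infty f(s)s^{-\nu-1}ds$. For smooth, rapidly decaying $f$, this continues meromorphically with poles only at integers. The operator on the left of (9) multiplies $f^\sharp$ by $1-\rho^{\nu-1}(\kappa\nu-\rho^2)$.

For each large integer $j$, a contraction argument solves

$$
\nu=1+\big[\log(\kappa\nu-\rho^2)+2\pi ij\big]/L .
$$

So the multiplier has a zero with $\operatorname{Im}\nu=4n/\pi+O(1)$ and $\operatorname{Re}\nu=(\log n)/L+O(1)$. Fix this zero. Then

$$
|\rho^\nu|\asymp1/n,\qquad |R^{\nu-1}|=|\kappa\nu-\rho^2|^n\ge c\,(4\kappa n/\pi)^n. \tag{10}
$$

*Step 2: the label excites this mode.* We claim that

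$$
|\hat F^\sharp(\nu)|\ge e^{-n-o(n)}. \tag{11}
$$

By Stirling's formula, both $|\Gamma(-\nu/2)|$ and $|\Gamma((1-\nu)/2)|$ equal $e^{-n+O(\log^2n)}$.

For the sign label, $\hat F(s)=c\int_0^{\sqrt\kappa}s\,e^{-(\rho^2+\tau^2)s^2/2}d\tau$. Hence

$$
\hat F^\sharp(\nu)=c\,2^{-\nu/2}\,\Gamma\Big(\frac{1-\nu}2\Big)\int_0^L\frac{e^{-(\nu+1)u}}{\sqrt{e^{-2u}-\rho^2}}\,du .
$$

By (10), the range $u>L-1/n$ contributes $O(n^{-3/2})$ to the integral. Integrate the rest by parts. The endpoint $u=0$ gives $1/((\nu+1)\sqrt\kappa)$, and the other endpoint gives $O(n^{-3/2})$. Splitting the remaining term at $3L/4$ bounds it by $Kn^{-1}(1/\log n+n^{-1/4})$. This proves (11) for the sign label.

For the anomaly label, we first show $\psi>T$. The posterior probability of an anomaly increases with $|w|$. At $w=T$ it equals $Q(Ta)+Q(T/a)$, where $a=\sqrt{(1-\rho)/(1+\rho)}<1$. This is below $1/2$, because $T\ge1$ and $Q(1/a)\le a\phi(a)<\frac12-Q(a)$.

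Now let $k(x)=[\phi(\cdot-x)]^\sharp(\nu)$. For a bounded function $f$, direct integration gives

$$
\hat F^\sharp(\nu)=\tfrac12\rho^\nu\,[k(\psi)-k(-\psi)]+\int_{-T}^Tf(x)k(x)\,dx .
$$

The function $y=e^{x^2/4}k$ solves $y''=(x^2/4-\nu-\frac12)y$, with

$$
y(0)=c\,2^{-\nu/2}\Gamma(-\nu/2),\qquad \frac{y'(0)}{y(0)}=\frac{\sqrt2\,\Gamma((1-\nu)/2)}{\Gamma(-\nu/2)}=(1+o(1))\sqrt{-\nu}.
$$

Variation of constants and Gronwall's inequality give, for bounded $x$,

$$
y(x)/y(0)=e^{x\sqrt{-\nu}}+o\big(e^{|x|\operatorname{Re}\sqrt{-\nu}}\big).
$$

Since $\operatorname{Re}\sqrt{-\nu}\asymp\sqrt n$ and $\psi>T$, the term containing $k(\psi)$ dominates. This proves (11) for the anomaly label.

*Step 3: size.* Put $Y(r)=\int_0^r|\hat S|$. Multiply $\hat S$ by a smooth cutoff equal to one on $[0,r]$ and zero beyond $2r$. Apply the operator in (9), and take the transform at $\nu$, where it vanishes. The commutator with the cutoff is supported in $[r,2r/\rho]$ and involves $\hat S$ only on $[0,2r]$. One integration by parts gives

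$$
|r^\nu\hat F^\sharp(\nu)|\le K|\nu|\,\big(1+Y(2r)/r\big).
$$

By (10) and (11), for every fixed $c>0$,

$$
Y(cR)\ge R^{2-o(1)}E_n. \tag{12}
$$

*Step 4: sign.* Suppose $S\ge-\beta$ on $[0,\rho R/2]$, with $\beta\ge0$. Then $\hat S\ge-\beta-K$ on $[0,\rho R/4]$, so $|\hat S|\le\hat S+2(\beta+K)$ there.

Integrate (9) against a cutoff equal to one on $[0,r/\sqrt\rho]$ and zero beyond $r/\rho$. For $r\le\rho^2R/4$, integration by parts yields

$$
Y(r/\sqrt\rho)\le KY(r)+K(\beta+1)R .
$$

Fix a small $\delta>0$ and iterate from $r=R^{1-\delta}$. This gives

$$
Y(cR)\le R^{K\delta}\big[Y(R^{1-\delta})+(\beta+1)R\big].
$$

By (i), $Y(R^{1-\delta})/E_n$ decays faster than every power of $R$. Comparing with (12) and letting $\delta\to0$ gives $\beta\ge R^{1-o(1)}E_n$. ∎

### Proof of Lemma 5

The choice of $n$ gives

$$
\eta E_n=R^{-1/2+o(1)},\qquad \log(1/\eta)=(1+o(1))\,n\log n. \tag{13}
$$

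Define $N$ by $\rho^N=n^{-3/2}$, and put $\omega(z)=R^{-0.45}(|z|/R)^{N/2}$. Choose constants in this order:

1. $c_0$ as in the proof of Lemma 2, with also $2c_0<\varepsilon^2/4$.
2. $d>0$ with $2d<\rho/2$ and $\rho+2d<\rho^{0.9}$.
3. A large $K_1$. Set $r_0=K_1\sqrt{\log(1/\eta)}$.
4. A small $\theta>0$.

Below, the constants $c$ in terms $e^{-c|z|^2}$ do not depend on $K_1$ or on small $\theta$. We may therefore assume that these terms are at most $\eta^3$ for $|z|\ge r_0$. Let

$$
\mathcal D=\Big\{z:\ r_0\le|z|\le R,\quad \min_\pm|\arg(\pm z)|\le\theta\Big(2-\frac{\log|z|}{\log R}\Big)\Big\}.
$$

For $i\le n$ we have $E_i/E_n\le(K/n)^{n-i}$. Lemma 4(i) with $\sigma=0.04$, together with (13), gives

$$
\eta(|G_1|+|A_1|)\le\tfrac12|z|\,\omega(z)\quad\text{on }\mathcal D .
$$

We prove by induction on the radius that $G,A$ extend holomorphically within $\mathcal D$, with

$$
|G-\eta G_1|,\ |A-\eta A_1|\le n^7|z|\,\omega(z)^2. \tag{14}
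$$

The induction is unconditional up to radius $R^{1-2/N}$. It continues to $R$ if there is no $\varepsilon$-flag with $R^{1-2/N}\le|x|\le R$. Wherever (14) holds, $|G|,|A|\le|z|\,\omega(z)$.

*Step 1: the start.* On the real range $|x|\le4r_0$, Lemma 2 and (4) give $|G|,|A|\le\eta^{0.9}$.

The computations (4) and (5) also apply to $z\in\mathcal D$ with $|z|\le4r_0$. The Gaussian kernels gain a factor $e^{K(\operatorname{Im}z)^2}$, which is at most $\eta^{-0.01}$ for small $\theta$. Equation (3) is solved by Rouché's theorem in the unit disc about $\rho z$. The errors are $O(\eta^{1.8})$, while $\omega^2=\eta^{3/2+o(1)}$ on this range. So (14) holds up to $4r_0$.

Now assume (14) for $G$ up to a radius $s\ge4r_0$. We treat positive real parts, the other half being identical.

*Step 2: the decoder.* Let $w\in\mathcal D$ with $2r_0\le|w|\le(1-c_0)s$. Then $h(w)$ is the ratio of the integrals of $xe^{-\Psi_G}$ and $e^{-\Psi_G}$ over $\mathbb R$, where

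$$
\Psi_f(x)=\frac{(w-\rho x-f(x))^2+\kappa x^2}{2\kappa},\qquad \Psi_0(x)=\frac{w^2}2+\frac{(x-\rho w)^2}{2\kappa}.
$$

Let $I_w=[(\rho-d)|w|,(\rho+d)|w|]$. Samples outside $I_w$ contribute at most $e^{-(1/2+c)|w|^2}$. For $|x|\le s$, this follows from $G(x)=o(1+|x|)$. For $|x|>s$, it follows from the factor $e^{-x^2/2}$ alone.

Consider the annular sector

$$
\Omega_w=\big\{z:\ \big||z|-\rho|w|\big|<2d|w|,\quad |\arg z|<|\arg w|+\theta/(2n)\big\}\subset\mathcal D .
$$

Let $f$ be holomorphic on $\Omega_w$, with supremum norm $\|f\|\le n^{-3}|w|$. Define

$$
\mathcal N(f)=\frac{\int_{I_w}xe^{-\Psi_f}dx}{\int_{I_w}e^{-\Psi_f}dx}-\rho w .
$$

At distance $c|w|/n$ from the boundary of $\Omega_w$, Cauchy's estimates give

$$
(\Psi_f-\Psi_0)'=O(|w|/n^2),\qquad(\Psi_f-\Psi_0)''=O(1/n).
$$

Hence $\Psi_f$ has a critical point $x_*=\rho w+O(|w|/n^2)$. Deform $I_w$ into the radial segment through $x_*$ and two circular arcs. The arcs have relative weight $e^{-c|w|^2}$. On the segment, uniformly,

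$$
\Psi_f(x)-\Psi_f(x_*)=(1+o(1))\,(x-x_*)^2/(2\kappa).
$$

The denominator is therefore $(1+o(1))\sqrt{2\pi\kappa}\,e^{-\Psi_f(x_*)}$, which is nonzero. Thus $\mathcal N$ is holomorphic in $f$, $|\mathcal N(f)|\le K|w|$, and $A(w)=\mathcal N(G)+O(\eta^3)$.

Apply Cauchy's estimate to $\tau\mapsto\mathcal N(\tau G)$ on the disc $|\tau|\,\|G\|\le n^{-3}|w|$. It gives

$$
A(w)=\mathcal L_wG+O\big(n^6|w|\,\omega(w)^2+\eta^3\big),
$$

where $\mathcal L_wf$ is the integral (1), evaluated at $w$ and restricted to $I_w$.

Shifting the contour and integrating by parts gives $|\mathcal L_wf|\le Kn\|f\|$. Also $\mathcal L_wG_1=A_1(w)+O(\eta^3)$. On $\Omega_w$ we have $\omega^2\le n^{-1.35}\omega(w)^2$. Taking $f=G-\eta G_1$, we conclude that

$$
|A-\eta A_1|(w)\le K\,(n^{6.65}+n^6)\,|w|\,\omega(w)^2. \tag{15}
$$

This proves (14) for $A$ up to $(1-c_0)s$. For real $w$, the same estimates concentrate the posterior on $I_w$. So the classifier is constant on $[r_0,(1-c_0)s]$.

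*Step 3: the encoder.* Let $x\in\mathcal D$ with $2r_0\le|x|\le s+1$. Let $y$ lie in the disc $|y-\rho x|\le c|x|/n$, with $c$ small.

In (3), the term $\partial_y\mathcal R$ and the part of $\partial_yB$ from $w\notin I_x$ are $O(\eta^3)$. In the remaining integral, shift the contour to the ray through $y$ and integrate by parts. This gives $|\partial_yB|\le Kn|x|\,\omega(x)$. Cauchy's estimate then gives $|\partial_y^2B|\le Kn^2\omega(x)=o(1)$ on the disc of half the radius.

So (3) has a unique solution $y(x)$ in that smaller disc. It is holomorphic in $x$ and satisfies

$$
y(x)-\rho x=\mathcal L_xA+O\big(n^3|x|\,\omega(x)^2\big).
$$

Since $G_1=\mathcal LA_1+F$ and $F(x)=O(\eta^3)$, the calculation leading to (15) proves (14) for $y(x)-\rho x$.

It remains to show that $g(x)=y(x)$ for real $x\in[s,s+1]$. If $s\le R^{1-2/N}$, then $|G|,|A|\le1$ on the ranges already covered. Lemma 7 gives $|g(x)|\le(1-2c_0)s$. For larger $s$, we assume that $x$ is not a flag. Then

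$$
\kappa g(x)^2+\varepsilon^2x^2\le U(x)\le J(x,\rho x)\le(\kappa+o(1))x^2,
$$

which gives the same bound.

For inputs $|y|\le(1-2c_0)s$, we have $B=O(R^{-0.45}s^2)$. By (2), $g(x)-\rho x=O(R^{-0.2}s)=o(s/n)$. Hence $g(x)=y(x)$. This completes the induction and proves the analyticity claim.

*Step 4: a flag must occur.* Suppose there is none in the stated range, so the induction reaches $R$. Lemma 4(ii) and (13) give $z\in[0,\rho R/2]$ with $\eta(G_1+A_1)(z)\le-R^{1/2-o(1)}$. The upper bounds on $G_1,A_1$ force $z\ge R^{0.9}$. By (14),

$$
G(z)+A(z)\le-R^{1/2-o(1)}. \tag{16}
$$

Put $x=z/\rho\le R/2$. On the ranges covered, $|G|,|A|\le R^{0.55}$. On a fixed relative neighborhood of $z$, Cauchy's estimate gives $|G'|,|A'|\le KnR^{-0.45}$. Since $g(x)=z+O(R^{0.55})$, identity (2) yields

$$
U(x)\ge\kappa x^2-2\kappa xA(z)-KnR^{1.1}. \tag{17}
$$

For $|w-x|\le2R^{0.55}$ and $|x'|\le R$, the same bounds give

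$$
\begin{aligned}
(w-g(x'))^2+\kappa x'^2&=\kappa w^2+(x'-\rho w)^2-2(w-\rho x')G(x')+G(x')^2\\
&\ge\kappa w^2-2\kappa xG(z)-Kn^2R^{1.1}.
\end{aligned}
$$

Here the square $(x'-\rho w)^2$ absorbs the variation of $G$. Samples with $|x'|>R$ have total probability at most $e^{-R^2/2}$.

Take $w=x+G(z)+R^{0.3}$. Since $xR^{0.3}\ge R^{1.2}$, the hypothesis of Lemma 3 holds at $w$. Thus

$$
U(x)\le\kappa x^2+2\kappa xG(z)+KR^{1.3}.
$$

With (17), this gives $G(z)+A(z)\ge-KR^{0.4}$, contradicting (16). ∎

### Proof of Lemma 6

We argue by compactness. Consider any sequence of solutions with small $\Delta$ and with $\varepsilon$-marked points $t_j\to\infty$. The number $\varepsilon$ is fixed in Step 3, independently of the sequence.

*Step 1: the scaling limit.* Pass to a subsequence along which the following hold:

- $\kappa$ converges, and $U(t_j\,\cdot)/t_j^2$ converges locally uniformly to a function $u$.
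- The sets $\{(x,g(x),\bar x(x))/t_j:x\in\mathbb R\}$ converge in the Kuratowski sense to a closed set $\Sigma$.
- $(X,g(X))/t_j$ satisfies a large deviation principle with speed $t_j^2/(2\kappa)$ and good rate function $I$.

The last is possible because every exponentially tight sequence in $\mathbb R^2$ has such a subsequence [14, Lemma 4.1.23]. We have $I(0,0)=0$ and $I(x,y)\ge\kappa x^2$, and $I$ is finite only on the projection of $\Sigma$. Define

$$
v(w)=\min_{x,y}\big[I(x,y)+(w-y)^2\big],
$$

and let $b(w)$ be the largest $x$ among the minimizers.

By Varadhan's lemma, $p_W(t_jw)=\exp\{-t_j^2(v(w)+o(1))/(2\kappa)\}$ locally uniformly, and the rescaled posterior concentrates on the minimizers. In particular, $\limsup h(t_jw_j)/t_j\le b(w)$ when $w_j\to w$. For $(x,y,a)\in\Sigma$ and real $z,w$, we obtain:

- **(P1)** $u(x)\ge(x-a)^2+\kappa y^2$ and $a\le b(y)$.
- **(P2)** $z^2-u(z)$ is convex and nonnegative, vanishes at zero, and has subgradient $2a$ at $x$.
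- **(P3)** $\kappa b(w)^2\le v(w)\le w^2$, and $w^2-v(w)$ is convex.
- **(P4)** If $v(w)\ge\kappa z^2$, then $u(z)\le\kappa w^2$.

Property (P2) holds because $J(x,y)-x^2$ is affine in $x$, apart from a bounded risk term. Property (P4) is Lemma 3 when the hypothesis is strict, and follows by continuity otherwise.

These properties are invariant under rescaling. They make $u$ and $v$ Lipschitz on bounded sets, with uniform constants. By (P2), $a$ is nondecreasing in $x$.

*Step 2: two bounds.* Let $(x,y,a)\in\Sigma$ with $x>0$, and write $b=b(y)$. By (P1) and (P2),

$$
\kappa y^2\le x^2,\qquad \kappa y^2\le2ax\le2bx .
$$

We claim that, for a constant $\Lambda$,

$$
|y|\le\Lambda\,b(y). \tag{18}
$$

Suppose not, with $\Lambda$ large. Then $x\ge|y|$ and $v(y)\ge(|y|-b/\sqrt\kappa)^2\ge\kappa y^2$. Now (P4) gives $u(|y|)\le\kappa y^2$, whereas (P2) gives $u(|y|)\ge y^2-2b|y|$. This contradicts $\kappa<1$.

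Call a pair $(x',y')$ *active* if it is a minimizer for $v(y)$ with $x'=b(y)>0$, for some $(x,y,a)\in\Sigma$ with $x>0$. Compare it, at $y$, with a minimizer $(b(y'),y'')$ for $v(y')$. This gives

$$
\kappa x'^2\le v(y')+2(y-y')(y'-y'').
$$

We have $(y'-y'')^2\le v(y')-\kappa b(y')^2$. Using (18), every active pair satisfies

$$
\kappa x'^2\le v(y')+Kx'\sqrt{v(y')-\kappa b(y')^2}. \tag{19}
$$

In particular, $x'\le K|y'|$.

*Step 3: a gap among the active pairs.* There is a point $(1,y_1,a_1)\in\Sigma$ with $a_1\ge1-\varepsilon$ or $a_1\le\varepsilon$. We find $0<p<p'$ such that

$$
\text{every active pair with }x'>p\text{ has }x'\ge p'\text{ and }b(y')>p. \tag{20}
$$

*Case $a_1\le\varepsilon$.* An active pair with $x'<1$ has $\kappa y'^2\le2\varepsilon x'$. By (19), $x'\le K\varepsilon=:p$. If an active pair has $b(y')\le p$, then (18) and (19) give $x'\le K\Lambda p$. This is below one for small $\varepsilon$, so again $x'\le p$. Thus (20) holds with $p'=1$.

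*Case $a_1\ge1-\varepsilon$.* By (P1) and (P3), $u(1)\ge c$. Let $(x,y,a)\in\Sigma$ with $x>1$. Then $b(y)\ge a\ge1-\varepsilon$. Properties (P1) and (P2) give

$$
\kappa y^2\le u(1)+2(x-1)\,(b(y)-1+\varepsilon).
$$

By (P4), $v(w)\le\kappa$ whenever $\kappa w^2<u(1-\varepsilon)$. For bounded $x$, the Lipschitz bounds therefore give

$$
\kappa b(y)^2\le v(y)\le\kappa+K\varepsilon+K(x-1)\,(b(y)-1+\varepsilon). \tag{21}
$$

When $x-1$ is small, the last term can be absorbed on the left. So, for a constant $c_1>0$,

$$
b(y)\le1+K\varepsilon\qquad\text{when }1<x\le1+c_1. \tag{22}
$$

Next take an active pair with $x'>1$ and $b(y')\le1+\tau$, where $\varepsilon\le\tau\le1$. By (18) and (19), $x'$ is bounded. Then (21) gives $v(y')\le\kappa+K\tau$, and (19) gives

$$
x'\le1+K\sqrt\tau. \tag{23}
$$

Fix $\tau<c_1$ with $K\sqrt\tau<c_1$. Put $p=1+\tau$ and $p'=1+c_1$, and take $\varepsilon$ sufficiently small. By (23), an active pair with $b(y')\le p$ has $x'<p'$. By (22) and (23), an active pair with $x'\le p'$ has $x'\le1+K\sqrt\varepsilon\le p$. This proves (20).

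*Step 4: the next marked point.* Let $s\in[p',\infty]$ be the infimum of $x'$ over active pairs with $x'>p$. Each $(x,y,a)\in\Sigma$ with $x>0$ is then either *low*, meaning $b(y)\le p$, or *high*, meaning $b(y)\ge s$. By (P3) and (P4), a high point has $\kappa y^2\ge u(s)$. If also $x<s$, then (P4) and (P1) give $a=x$.

If $s<\infty$, take active pairs $(x_i,y_i)$ with $x_i\to s$, and points $(x_i,y_i,a_i)\in\Sigma$. These points are high by (20). Hence $(x_i-a_i)^2\le u(x_i)-u(s)\to0$. So $\Sigma$ contains a point $(s,y,s)$.

Let $x_1=\max(2,p',2p/\varepsilon)$. If $s>x_1$, every point with $x=x_1$ has $a=x$ or $a\le\varepsilon x/2$. If $s\le x_1$, use the point $(s,y,s)$. Should $s$ be below $1+c_1$, rescale it to one and apply the case $a_1\ge1-\varepsilon$ once more.

In all cases, $\Sigma$ has a point with $1+c_1\le x\le K$ and with $a=x$ or $a\le\varepsilon x/2$. For large $j$, there is thus an $\varepsilon$-marked point in $[(1+c_1/2)t_j,2Kt_j]$. Since the sequence was arbitrary, (i) follows.

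*Step 5: a jump.* It suffices to find, in every such limit, a jump of order $t_j$ at an amplitude of order $t_j$. Uniform constants then follow by contradiction.

Suppose $s<\infty$. For $x$ near $s$, low points satisfy $\kappa y^2\le u(x)-(x-p)^2$, and high points satisfy $\kappa y^2\ge u(s)$. So $|y|$ avoids a fixed open interval. Points with $x>s$ are high, because $a\ge s$ there.

Low points occur arbitrarily close to $s$ on its left. Otherwise all points there would be high with $a=x$, contradicting (22) after rescaling, with $\varepsilon=0$. By monotonicity of $a$, all points just to the left of such a low point are low as well.

For large $j$, on an interval around $st_j$, $|g|$ therefore avoids a band of width $ct_j$. It lies on each side of that band on a set of positive measure. Since the interval is connected, $g$ has a jump of size at least $ct_j$.

Now suppose $s=\infty$. All points with $x>0$ then have $a\le p$ and $|y|\le\Lambda p$. So $u(x)\ge x^2-2px$ for $x>0$. By (P4), $v(\pm w)\le(\kappa^2+o(1))w^2$ as $w\to\infty$. For a large fixed $w$, minimizers $(x_\pm,y_\pm)$ at $\pm w$ therefore satisfy $\pm y_\pm>\Lambda p$. This forces $x_\pm<0$.

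For large $j$, $g$ thus takes values of order $t_j$, of both signs, on sets of positive measure in $[-Kt_j,-ct_j]$. On those sets, (P1) and (P2) give $\bar x\le-ct_j$. The function $\bar x$ is nondecreasing wherever the label is constant, because $g$ minimizes $J$. Also $|\bar x|\le K(1+|g|)$. Hence $|g|\ge ct_j$ on the whole interval spanned by the two sets. It takes both signs there, so it has a jump of order $t_j$. This proves (ii). ∎

### Proof of Theorem 2

Take $\varepsilon$ from Lemma 6. Lemma 5 gives part (i) with $t_0=R^{1-o(1)}$, and a flag of magnitude between $R^{1-o(1)}$ and $R$. We may assume that this flag is positive. Indeed, reflecting the source preserves the anomaly label and only renames the two sign classes.

For small $\Delta$, Lemma 6(i) produces an infinite sequence of marked points, with consecutive ratios in $[1+c,K]$. Lemma 6(ii) attaches to each one a jump of comparable size and location. After adjusting the constants, part (ii) follows with $t_1=R$.

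Finally, $\log R=n\log(1/\rho)$ and $\rho^2\to\mathrm{SNR}/(1+\mathrm{SNR})$. Equations (6) and (13) give $n=(1+o(1))\log(1/\Delta)/\log\log(1/\Delta)$. This yields the stated asymptotics of $t_0$ and $t_1$. ∎
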